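# Exact High-Order Tensor Completion from $O(r^2n^{d-2})$ Chosen Entries: Generic Tensors with Low t-SVD Rank along an Odd Cycle of Orientations

Claude

*Autonomous unpublished manuscript*

## Abstract

The t-SVD of an order-$d$ tensor depends on an orientation, namely the pair of modes used as rows and columns. An $n\times\cdots\times n$ tensor of t-SVD rank $r$ has about $rn^{d-1}$ degrees of freedom, which limits every completion guarantee for one orientation. We determine when further orientations remove this limit.

View the low-rank orientations as edges of a graph on the modes. If the graph has an odd cycle, one linear system recovers a generic tensor of the class exactly, in polynomial time, from $O(r^2n^{d-2})$ entries chosen in advance. This number is optimal up to a factor depending on $d$. Under a joint incoherence condition, a randomized pattern works without genericity, at a cost in logarithmic factors and in the incoherence parameter. If the graph is bipartite, $rn^{d-1}$ measurements remain necessary.

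For $d\ge4$ and $r\gtrsim\log n$, we also show that estimators of polylogarithmic degree need $rn^{d-1}/\mathrm{polylog}(n)$ *uniformly random* entries. This holds even when there is no noise and every orientation has low rank.

## 1 Introduction

The tensor singular value decomposition (t-SVD) transforms a tensor along all but two modes and factorizes the resulting matrix slices (Kilmer et al., 2013; Qin et al., 2022). It is a standard model for completing videos, hyperspectral images and medical scans. Anonymous (n.d.) proposed scaled gradient descent for the order-$d$ completion problem, with the aim of making recovery fast and provable for large tensors.

That work, like the convex theory before it, fixes one orientation. The other $d-2$ modes then only label the slices. Each of the $n^{d-2}$ slices has $r(2n-r)$ free parameters, so no algorithm can complete the class from a fraction of the entries below $r/n$.

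Data can have low rank in several orientations at once, and methods that use this perform well in experiments (Zheng et al., 2020). We know of no guarantee showing that an efficient completion method gains more than a constant factor from the extra orientations. We prove that the gain can be a factor of order $n/r$.

1. **Recovery.** If the low-rank orientations contain an odd cycle, generic tensors are recovered in polynomial time from a fixed fraction $O((r/n)^2)$ of the entries. For a triangle, the method reads at most $12r^2n^{d-2}$ entries and uses $O(r^3n^{d+1})$ arithmetic operations. For comparison, one full t-SVD costs $O(n^{d+1})$. Neither of our bounds involves a condition number.
2. **Optimality.** The number of entries is optimal in order, even among adaptive linear measurements. Without an odd cycle, the saving is impossible.
3. **Uniform sampling.** For $d\ge4$ and $r\gtrsim\log n$, estimators of polylogarithmic degree cannot go below the rate $r/n$ by more than polylogarithmic factors.

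Our setting differs from that of Anonymous (n.d.) in two ways: we assume low rank in more orientations, and we choose the entries. The second result shows that the first change is necessary. The third is evidence that the second change is necessary too.

**Outline.** Earlier work is reviewed in Section 2, and notation is fixed in Section 3. Section 4 contains the algorithm, the theorems and a proof outline. Examples follow in Section 5 and conclusions in Section 6. The Appendix contains the proofs.

## 2 Related Work

In one orientation, nuclear norm minimization recovers incoherent tensors from about $rn^{d-1}$ random entries, up to logarithmic factors (Zhang & Aeron, 2017; Lu et al., 2018; Qin et al., 2022). Su et al. (2024) allow samples concentrated on selected slices. For matrices, optimal convex and near-optimal nonconvex rates are now known (Hariri, 2026; Cai et al., 2026). Sharpening results of this kind cannot pass the parameter count above.

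Zheng et al. (2020) introduced the $N$-tubal rank, which records all orientations, and minimized a weighted sum of nuclear norms. Their ranks equal ours for $d=3$. For $d\ge4$ they transform a merged mode, whereas we use the mode-by-mode transform of Qin et al. (2022). In many problems, sums of norms do no better in order than their best single term (Oymak et al., 2015).

The closest algorithms are the fiber-sampling methods of Caiafa & Cichocki (2010) and Zhang (2019). For $d=3$, our sampling pattern is a cross of the same type. Their reconstruction requires low Tucker rank, whereas our class contains tensors of full Tucker rank already at $r=1$. Our last step is the skeleton formula for matrices (Goreinov et al., 1997). The new step is the linear system that computes the unobserved rows and columns needed by that formula.

The low-degree framework for estimation is due to Schramm & Wein (2022). We adopt from Wein (2023) the idea of treating a noiseless problem by expanding in the latent variables and constructing a left inverse. Our hard instance is inspired by sparse tensor PCA (Choo & d'Orsi, 2021). Barak & Moitra (2016) gave evidence of a computational barrier for CP completion.

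## 3 Notations and Preliminaries

Tensors have order $d\ge3$, side $n$ and complex entries; real tensors are a special case. We assume $2r\le n$. Constants $c,C$ and those in $O(\cdot)$ depend only on $d$. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and spectral for matrices. We write $B^T$ for the transpose without conjugation, $B^+$ for the pseudoinverse, $\operatorname{col}B$ for the column space, and $\times_a$ for the mode-$a$ product.

Let $F$ be the unitary DFT or the orthonormal DCT-II. Its entries have modulus at most $\sqrt{2/n}$. It also has the following property.

**(P)** Every $m\times m$ submatrix of the first $m$ rows of $F^{-1}$ is nonsingular.

For the DFT this is the Vandermonde determinant. For the DCT it follows in the same way, because $\cos((j+\frac12)\theta)/\cos(\theta/2)$ is a polynomial of degree $j$ in $\cos\theta$.

For $\xi\in[n]^d$, the slice $\mathcal Z_{ab}(\xi)$ is the matrix whose rows run over mode $a$ and whose columns run over mode $b$, with the other indices fixed as in $\xi$. We also use this notation when mode $a$ or $b$ has been shortened. Throughout,
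$$\mathcal T=\mathcal X\times_1F\cdots\times_dF .$$

**Definition 1 (Oriented t-SVD rank).** The rank of $\mathcal X$ in orientation $\{a,b\}$ is $\max_\xi\operatorname{rank}\mathcal T_{ab}(\xi)$.

Transforming modes $a$ and $b$ does not change slice ranks. Thus orientation $\{1,2\}$ gives the usual order-$d$ t-SVD rank.

**Definition 2 (Orientation graph).** Let $H$ be a graph on $[d]$ with at least one edge. The variety $\mathbb V(H,r)$ consists of the tensors of rank at most $r$ in every orientation that is an edge of $H$.

**Definition 3 (Crossing space).** If $b,c$ are neighbors of $a$ in $H$, possibly equal, then $\operatorname{col}[\mathcal T_{ab}(\xi),\mathcal T_{ac}(\xi)]$ is a crossing space of mode $a$. Its dimension is at most $2r$.

## 4 Main Results

### 4.1 Problem Formulation

Let $\mathcal X\in\mathbb V(H,r)$, and suppose $H$ contains an odd cycle. Number its modes $1,\dots,g$, and read $a\pm1$ cyclically. Choose windows $A_1,\dots,A_g\subset[n]$ of size at most $q$, and observe $\mathcal X$ on
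$$\Omega_A=\bigcup_{a=1}^g\{x\in[n]^d:\ x_a\in A_a,\ x_{a+1}\in A_{a+1}\}. \tag{1}$$
This set has at most $gq^2n^{d-2}$ elements.

Let $S_a$ consist of the rows of $F^{-1}$ indexed by $A_a$, so that $\|S_a\|\le1$. Transforming each observed block along its full modes gives the small matrices
$$C_{ab}(\xi)=S_a\,\mathcal T_{ab}(\xi)\,S_b^T,\qquad b=a\pm1 .$$

**Definition 4 (Admissible windows).** The windows are $\alpha$-admissible, where $0<\alpha\le1$, if $\|S_av\|\ge\alpha\|v\|$ for all $a\le g$, all $\xi$, and all $v\in\operatorname{col}[\mathcal T_{a,a-1}(\xi),\mathcal T_{a,a+1}(\xi)]$. They are admissible if this holds for some $\alpha$, that is, if $S_a$ is injective on these spaces.

Some assumption on $\mathcal X$ is needed, since a tensor with one nonzero entry belongs to every class. We use either genericity or the following condition.

**Definition 5 (Joint incoherence).** $\mathcal X$ is jointly $\mu$-incoherent, where $\mu\ge1$, if for every crossing space $W$, every $k$-dimensional subspace of $F^{-1}W$ has support of size at least $kn/(2\mu r)$.

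This holds if the leverage scores of each $F^{-1}W$ are at most $2\mu r/n$. Indeed, the leverage scores of a subspace are no larger, and they sum to its dimension. Unlike the usual condition, Definition 5 concerns every pair of crossing slices.

### 4.2 Proposed Algorithm

The unknowns are tensors $\mathcal Y^a$ for $a=1,3,\dots,g$, intended to equal $\mathcal T\times_aS_a$. Define two families of orthogonal projectors from the data:

- $\Pi_{ab}(\xi)$ projects onto the orthogonal complement of $\operatorname{col}C_{ab}(\xi)$;
- $N_a(\xi)$ projects onto $\ker[C_{a,a-1}(\xi),C_{a,a+1}(\xi)]$.

We impose the linear equations
$$\Pi_{ab}(\xi)\,\mathcal Y^a_{ab}(\xi)=0\qquad(a\text{ odd},\ b=a\pm1), \tag{2}$$
$$\big[\mathcal Y^{a-1}_{a,a-1}(\xi),\ \mathcal Y^{a+1}_{a,a+1}(\xi)\big]\,N_a(\xi)=0\qquad(a\text{ even}), \tag{3}$$
$$\mathcal Y^1_{1g}(\xi)\,S_g^T=C_{1g}(\xi). \tag{4}$$
Here $a\le g$. Equations (2) and (4) are listed once per slice, and (3) once per mode-$a$ fiber. Equation (3) says that a linear relation observed between two crossing slices also holds outside the window.

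> **Algorithm 1: Odd-cycle completion**
>
> **Input:** the entries of $\mathcal X$ on $\Omega_A$.
>
> 1. Compute the matrices $C_{ab}$, $\Pi_{ab}$ and $N_a$.
> 2. Solve (2)–(4) in the least-squares sense.
> 3. Set $\widehat{\mathcal T}_{1g}(\xi)=\mathcal Y^g_{1g}(\xi)\,C_{1g}(\xi)^+\,\mathcal Y^1_{1g}(\xi)$ for every slice.
>
> **Output:** $\widehat{\mathcal X}=\widehat{\mathcal T}\times_1F^{-1}\cdots\times_dF^{-1}$.

**Theoretical guarantees.** Our main theorem gives exact recovery.

**Theorem 1 (Exact completion).** *Suppose $H$ contains an odd cycle of length $g$. Algorithm 1 reads at most $gq^2n^{d-2}$ entries and uses $O(q^3n^{d+g-2})$ arithmetic operations. It recovers the tensor exactly in each of the following cases.*

*(a) The windows are $A_a=[2r]$, and $\mathcal X$ lies in a fixed Zariski-open dense subset of $\mathbb V(H,r)$. This subset meets every irreducible component.*

*(b) The windows are $A_a=[2r]$, and $\mathcal X$ is obtained from an arbitrary member of $\mathbb V(H,r)$ by applying the filter $F^{-1}\operatorname{diag}(Fu_a)F$ along each mode $a$, for almost every $u_1,\dots,u_d\in\mathbb R^n$.*

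*(c) The tensor $\mathcal X\in\mathbb V(H,r)$ is jointly $\mu$-incoherent, and each window consists of $q=\lceil2\mu r\log(2gn^d/\delta)\rceil$ independent uniform draws. In this case recovery holds with probability at least $1-\delta$.*

Neither the number of entries nor the condition on the graph can be improved in order.

**Theorem 2 (Optimality).** *For every $H$, the class $\mathbb V(H,r)$ contains a linear space $\mathbb L$ of dimension at least $(2d)^{2-d}r^2n^{d-2}$. If $H$ is bipartite, the dimension can be taken to be $rn^{d-1}$. A standard Gaussian element of $\mathbb L$ is almost surely jointly $2$-incoherent. Any method using fewer than $\dim\mathbb L$ linear measurements, even adaptive ones, almost surely fails to recover it.*

By Theorem 1(a), restriction to $\Omega_A$ is injective on a dense open set. Hence
$$\dim\mathbb V(H,r)=\begin{cases}\Theta(r^2n^{d-2})&\text{if }H\text{ has an odd cycle},\\ \Theta(rn^{d-1})&\text{if }H\text{ is bipartite}.\end{cases}$$

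The algorithm also tolerates small noise. Let $\sigma$ be the least nonzero singular value of the slices $\mathcal T_{a,a\pm1}(\xi)$ and of the concatenations in Definition 4. Put $\kappa=\|\mathcal X\|/\sigma$.

**Theorem 3 (Stability).** *Suppose $\mathcal X\ne0$, the windows are $\alpha$-admissible, and the observations carry an error of Euclidean norm at most $\varepsilon\le c\alpha^5\sigma/n$. Treat singular values at most $2\varepsilon$ as zero when forming the projectors and $C_{1g}(\xi)^+$. Then*
$$\|\widehat{\mathcal X}-\mathcal X\|\le Cn\alpha^{-7}\kappa^2\varepsilon .$$

Finally, consider the Bernoulli model, in which each entry is observed independently with probability $p$. An estimator has *degree $L$* if its entries are polynomials of degree at most $L$ in the observed values. The coefficients may depend arbitrarily on the observed positions.

**Theorem 4 (Uniform sampling).** *Let $d\ge4$. There is a constant $C$ such that, for all integers $r,L$ with $C\log n\le r\le n/2$ and $\log n\le L\le n^{1/C}$, there is a random real tensor $\mathcal X$ with $\mathbb E\mathcal X_x^2=1$ for all $x$ and with the following properties.*

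*(a) With probability at least $1-1/n$, it has rank at most $r$ in every orientation, its entries have modulus at most $(\log n)^C$, and Algorithm 1 recovers it from at most $12r^2n^{d-2}$ fixed entries.*

*(b) Under noiseless Bernoulli sampling with $p\le L^{-C}r/n$, every estimator of degree $L$ satisfies*
$$\mathbb E\|\widehat{\mathcal X}-\mathcal X\|^2\ge(1-1/L)\,\mathbb E\|\mathcal X\|^2 .$$

Part (b) concerns a restricted class of estimators. It does not exclude algebraic methods, of which Algorithm 1 is an example.

### 4.3 Proof Outline

Write the system (2)–(4) as $\mathsf A\mathcal Y=\mathsf b$. Recovery reduces to two lemmas.

**Lemma 5.** *If the windows are $\alpha$-admissible, then $\mathcal Y^a=\mathcal T\times_aS_a$ solves the system, and Step 3 maps this solution to $\mathcal T$. Moreover, $\|\mathsf A\mathcal Y\|\ge c\alpha^3n^{-1/2}\|\mathcal Y\|$ for every $\mathcal Y$.*

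**Lemma 6.** *In each case of Theorem 1 the windows are admissible, with the stated probability in case (c).*

The reason for uniqueness is as follows. By (2), each $\mathcal Y^a$ lifts to a full tensor whose mode-$a$ fibers lie in the true column spaces. By (3), lifts at distance two on the cycle agree. Since $g$ is odd, steps of length two lead from mode $1$ to its neighbor $g$. The common lift therefore has both the true column spaces and the true row spaces in orientation $\{1,g\}$. Equation (4) then determines it.

For Theorem 4, we take a Poisson sum of rank-one tensors with sparse spectra. The randomness of the sum plays the role that additive noise has in other low-degree proofs.

## 5 Examples

The following examples are analytical; we report no numerical experiments.

**Full Tucker rank.** Tensors of CP or Tucker rank at most $r$ belong to every $\mathbb V(H,r)$, but the class is much larger. For the DFT, the tensor $\mathcal X_x=h(x_1+\dots+x_d\bmod n)$ has diagonal $\mathcal T$. It has rank at most one in every orientation, while its unfoldings have rank $n$ for generic $h$.

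**Band-limited tensors.** Suppose the highest $\gamma n$ frequencies are absent in each mode. Up to modulation, a vector in $F^{-1}W$ then lists the values at distinct points of a polynomial of degree below $(1-\gamma)n$. If nonzero, it has more than $\gamma n$ nonzero entries. Thus Theorem 1(c) covers *every* such tensor in the class, with $\mu=1/\gamma$.

**Averaged incoherence is insufficient.** Take $d=3$, the DFT, and a vector $u$ with unimodular entries and nowhere-vanishing transform. Consider
$$(uu^T+te_ie_j^T)\otimes\mathbf 1$$
for small $t\ne0$. It has rank at most two in all orientations, and its leverage scores averaged over slices are $O(1/n)$. Yet locating $(i,j)$ takes on the order of $n^2$ entries. So the usual averaged condition cannot replace Definition 5.

## 6 Conclusion

For generic or jointly incoherent tensors, additional t-SVD orientations reduce the required fraction of chosen entries from about $r/n$ to about $(r/n)^2$ exactly when they contain an odd cycle. The smaller rate is attained by linear algebra. Under uniform sampling, for $d\ge4$ and $r\gtrsim\log n$, low-degree estimators do not obtain this saving. Two questions remain open: recovery at constant noise levels, and recovery when slices are incoherent only individually.

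## References

Anonymous. Fast and provable low-rank high-order tensor completion via scaled gradient descent. Manuscript under review, n.d.

B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.

J.-F. Cai, X. Lu, and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.

C. Caiafa and A. Cichocki. Generalizing the column-row matrix decomposition to multi-way arrays. *Linear Algebra Appl.*, 433, 2010.

D. Choo and T. d'Orsi. The complexity of sparse tensor PCA. *NeurIPS*, 2021.

S. Goreinov, E. Tyrtyshnikov, and N. Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra Appl.*, 261, 1997.

E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.

M. Kilmer, K. Braman, N. Hao, and R. Hoover. Third-order tensors as operators on matrices. *SIAM J. Matrix Anal. Appl.*, 34, 2013.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

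C. Lu, J. Feng, Z. Lin, and S. Yan. Exact low tubal rank tensor recovery from Gaussian measurements. *IJCAI*, 2018.

S. Oymak, A. Jalali, M. Fazel, Y. Eldar, and B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inf. Theory*, 61, 2015.

W. Qin, H. Wang, F. Zhang, J. Wang, X. Luo, and T. Huang. Low-rank high-order tensor completion with applications in visual data. *IEEE Trans. Image Process.*, 31, 2022.

T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 50, 2022.

G. Stewart and J.-G. Sun. *Matrix Perturbation Theory*. Academic Press, 1990.

B. Su, J. You, H. Cai, and L. Huang. Guaranteed sampling flexibility for low-tubal-rank tensor completion. arXiv:2406.11092, 2024.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

A. Wein. Average-case complexity of tensor decomposition for low-degree polynomials. *STOC*, 2023.

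A. Zhang. Cross: Efficient low-rank tensor completion. *Ann. Statist.*, 47, 2019.

Z. Zhang and S. Aeron. Exact tensor completion using t-SVD. *IEEE Trans. Signal Process.*, 65, 2017.

Y.-B. Zheng, T.-Z. Huang, X.-L. Zhao, T.-X. Jiang, T.-Y. Ji, and T.-H. Ma. Tensor N-tubal rank and its convex relaxation for low-rank tensor recovery. *Inform. Sci.*, 532, 2020.

## A Proof of Main Results

### A.1 Proof of Lemma 5

**The true tensors solve the system.** Let $M=\mathcal T_{ab}(\xi)$ for an edge of the cycle. Since $S_b$ is injective on $\operatorname{col}M^T$, we have $\operatorname{col}(MS_b^T)=\operatorname{col}M$. Hence
$$\operatorname{col}C_{ab}(\xi)=S_a\operatorname{col}M, \tag{5}$$
which gives (2).

For even $a$, put $b=a-1$, $c=a+1$ and $M'=\mathcal T_{ac}(\xi)$. Then
$$[C_{ab}(\xi),C_{ac}(\xi)]=S_a[MS_b^T,M'S_c^T].$$
By admissibility, removing $S_a$ does not change the kernel. This gives (3), and (4) is immediate.

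For Step 3, take a rank factorization $\mathcal T_{1g}(\xi)=UV^T$. Both $S_1U$ and $S_gV$ have full column rank, so
$$U(S_gV)^T\big(S_1U(S_gV)^T\big)^+S_1UV^T=UV^T .$$

It remains to prove the lower bound. Let $\mathcal Y$ be arbitrary, and put $\Delta=\|\mathsf A\mathcal Y\|$.

**Lifting at an odd mode.** Let $a$ be odd and $b=a\pm1$. By (5), there is a full tensor $\mathcal Z^{ab}$ such that, for all $\xi$,
$$\operatorname{col}\mathcal Z^{ab}_{ab}(\xi)\subset\operatorname{col}\mathcal T_{ab}(\xi),\qquad S_a\mathcal Z^{ab}_{ab}(\xi)=(I-\Pi_{ab}(\xi))\mathcal Y^a_{ab}(\xi).$$
The residual $\mathcal R^{ab}=\mathcal Z^{ab}\times_aS_a-\mathcal Y^a$ has norm at most $\Delta$. Every mode-$a$ fiber of $\mathcal Z^{a,a-1}-\mathcal Z^{a,a+1}$ lies in one of the spaces of Definition 4. Therefore
$$\|\mathcal Z^{a,a-1}-\mathcal Z^{a,a+1}\|\le2\Delta/\alpha. \tag{6}$$

**Passing an even mode.** Let $a$ be even, with $b,c,M,M'$ as above. The two slices share a fiber, so $Me_{\xi_b}=M'e_{\xi_c}$.

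Let the columns of $V$ be an orthonormal basis of $\operatorname{col}M^T$. The least singular value of $S_bV$ is at least $\alpha$. Hence $(S_bV)^Tu=V^Te_{\xi_b}$ has a solution with $\|u\|\le1/\alpha$; take $u=0$ if $M=0$. It follows that
$$BS_b^Tu=Be_{\xi_b}\quad\text{whenever the rows of }B\text{ lie in the row space of }M. \tag{7}$$
Choose $v$ in the same way for $M'$.

Taking $B=M$ in (7), and likewise for $M'$, gives $C_{ab}(\xi)u=C_{ac}(\xi)v$. So $N_a(\xi)$ fixes the vector $(u,-v)$.

Next take $B=\mathcal Z^{ba}_{ab}(\xi)$, and likewise for $c$. This shows that the mode-$a$ fiber of $\mathcal Z^{ba}-\mathcal Z^{ca}$ through $\xi$ equals
$$[\mathcal Y^b_{ab}(\xi),\mathcal Y^c_{ac}(\xi)]\,N_a(\xi)\binom{u}{-v}+\mathcal R^{ba}_{ab}(\xi)u-\mathcal R^{ca}_{ac}(\xi)v .$$
Each slice contains $n$ such fibers. Summing over fibers gives
$$\|\mathcal Z^{ba}-\mathcal Z^{ca}\|\le(\sqrt2+2\sqrt n)\Delta/\alpha. \tag{8}$$

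**Closing the cycle.** Inequalities (6) and (8) apply alternately along the list
$$\mathcal Z^{1g},\ \mathcal Z^{12},\ \mathcal Z^{32},\ \dots,\ \mathcal Z^{g,g-1},\ \mathcal Z^{g1}.$$
So all the lifts are within $\Delta'=C\sqrt n\,\Delta/\alpha$ of each other.

Project the columns of each slice $\mathcal Z^{g1}_{1g}(\xi)$ orthogonally onto $\operatorname{col}\mathcal T_{1g}(\xi)$, and call the result $\mathcal Z$. This projection fixes $\mathcal Z^{1g}$, so $\|\mathcal Z-\mathcal Z^{1g}\|\le\Delta'$. The columns and rows of each $\mathcal Z_{1g}(\xi)$ lie in the column and row spaces of $\mathcal T_{1g}(\xi)$. Hence
$$\alpha^2\|\mathcal Z\|\le\|\mathcal Z\times_1S_1\times_gS_g\|\le\Delta'+\|\mathcal R^{1g}\|+\|\mathcal Y^1\times_gS_g\|\le\Delta'+2\Delta .$$
Finally, $\|\mathcal Y^a\|\le\|\mathcal Z\|+2\Delta'+\Delta\le C\sqrt n\,\alpha^{-3}\Delta$ for every odd $a$. ∎

### A.2 Proof of Lemma 6 and Theorem 1

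**Case (b).** For almost every $u_a$, the matrix $D_a=\operatorname{diag}(Fu_a)$ is invertible. The filters then preserve slice ranks and replace each mode-$a$ crossing space $W$ by $D_aW$. Let $B$ be a basis matrix of $W$, with $m\le2r$ columns. By Cauchy–Binet,
$$\det\big((F^{-1})_{[m],:}D_aB\big)=\sum_{|J|=m}\det(F^{-1})_{[m],J}\,\det B_{J,:}\prod_{j\in J}(Fu_a)_j .$$
By (P), this is a nonzero polynomial in $u_a$. It is therefore nonzero for almost every real $u_a$. There are finitely many crossing spaces, so the windows are almost surely admissible.

**Case (a).** The real vector $u_a=F^{-1}\mathbf1$ gives the identity filter. By case (b), the tensors for which the windows $[2r]$ are admissible are dense in $\mathbb V(H,r)$. They form a constructible set, because admissibility is a finite list of equalities between ranks. A dense constructible subset of a variety contains a dense Zariski-open subset.

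**Case (c).** Fix a crossing space $W$. Let $k_t$ be the dimension of the subspace of $F^{-1}W$ that vanishes at the first $t$ draws. The next draw lowers this dimension with probability at least $k_t/(2\mu r)$. Thus
$$\mathbb P(k_q>0)\le\mathbb Ek_q\le2re^{-q/(2\mu r)} .$$
A union bound over the $gn^{d-1}$ spaces in Definition 4 proves Lemma 6. Exact recovery follows from Lemma 5.

**Operation count.** Put $k=(g+1)/2$. No scalar equation mixes different indices of an even mode or of a mode outside the cycle. So the system splits into $n^{d-k}$ systems, each with $O(qn^{k-1})$ unknowns.

Each of these has $O(qn^k)$ equations with $O(q)$ terms, and $O(q^2n^{k-2})$ equations with $n$ terms. Its normal equations take $O(q^3n^k)$ operations to form and $O(q^3n^{3k-3})$ to solve. The total is $O(q^3n^{d+g-2})$. This also covers the transforms, the projectors and Step 3. ∎

### A.3 Proof of Theorem 2

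In both cases, $\mathbb L$ consists of the tensors for which $\mathcal T$ is supported on a set $\Lambda$.

**Arbitrary $H$.** If $n/r<2d$, take $\Lambda=[r]^d$. Otherwise choose a prime $P\in[n/(2r),n/r]$, so that $P\ge d$. Choose disjoint $r$-element sets $I_j\subset[n]$ for $j\in\mathbb F_P$. Let $\Lambda$ be the union of the boxes $I_{j_1}\times\dots\times I_{j_d}$ for which
$$\sum_aj_a=\sum_aa\,j_a=0\quad\text{in }\mathbb F_P .$$
There are $P^{d-2}$ solutions, and any two differ in at least three positions. So each slice meets at most one box and has rank at most $r$. In either case, $|\Lambda|\ge(2d)^{2-d}r^2n^{d-2}$.

For Gaussian values, every crossing space $W$ is almost surely a coordinate subspace. The leverage scores of $F^{-1}W$ are then at most $4r/n$, which gives $\mu=2$.

**Bipartite $H$.** Let $V_1,V_2$ be the two sides, and take
$$\Lambda=\Big\{\xi:\ \sum_{a\in V_1}\xi_a\bmod n\in\{0,\dots,r-1\}\Big\}.$$
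Then $|\Lambda|=rn^{d-1}$. For $a\in V_1$ and $b\in V_2$, the slice $\mathcal T_{ab}(\xi)$ is supported on $r$ rows.

The crossing spaces of modes in $V_1$ are almost surely coordinate subspaces. Those of modes in $V_2$ are spanned by $m\le2r$ independent Gaussian vectors, and $F^{-1}$ preserves this description. Almost surely, every $k$-dimensional subspace of such a span, with $k\ge1$, has support at least $n-m+k\ge kn/m$. So again $\mu=2$ suffices.

**Failure of recovery.** After fewer than $\dim\mathbb L$ adaptive linear measurements, the conditional law of the tensor is Gaussian on an affine space of positive dimension. Every output is therefore wrong almost surely. ∎

### A.4 Proof of Theorem 3

Put $\tau=\alpha^2\sigma$. In the notation of Section A.1, admissibility gives
$$\|y^T[MS_b^T,M'S_c^T]\|\ge\alpha\|y^T[M,M']\|\quad\text{for all }y.$$
Multiplying on the left by $S_a$ loses at most another factor $\alpha$, and ranks are preserved. So the nonzero singular values of $[C_{ab},C_{ac}]$ are at least $\tau$. The same holds for each $C_{ab}$.

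The noise changes each of these matrices by at most $2\varepsilon$, so truncation recovers its rank. By the perturbation bounds for matrices of equal rank (Stewart & Sun, 1990, Chapter III), the projectors change by $O(\varepsilon/\tau)$ and the pseudoinverses by $O(\varepsilon/\tau^2)$.

Each unknown occurs in $O(n)$ of the matrix equations (2)–(4). Thus the perturbed system satisfies
$$\|\widetilde{\mathsf A}-\mathsf A\|\le C\sqrt n\,\varepsilon/\tau,\qquad\|\widetilde{\mathsf b}-\mathsf b\|\le\varepsilon .$$
By the assumption on $\varepsilon$, the operator $\widetilde{\mathsf A}$ retains half of the lower bound in Lemma 5. If $\mathcal Y$ is the true solution, then
$$\|\widetilde{\mathcal Y}-\mathcal Y\|\le C\sqrt n\,\alpha^{-3}\|\widetilde{\mathsf A}\mathcal Y-\widetilde{\mathsf b}\|\le Cn\alpha^{-5}\kappa\varepsilon=O(\|\mathcal X\|).$$
Expanding the product in Step 3 now gives
$$\|\widehat{\mathcal X}-\mathcal X\|\le C\|\widetilde{\mathcal Y}-\mathcal Y\|\frac{\|\mathcal X\|}{\tau}+C\varepsilon\frac{\|\mathcal X\|^2}{\tau^2}\le Cn\alpha^{-7}\kappa^2\varepsilon .\qquad∎$$

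### A.5 Proof of Theorem 4

#### A.5.1 The distribution

Let $\Phi=[\phi_1,\dots,\phi_n]$ be the DCT basis or, for the DFT, the real orthonormal basis of sines and cosines. Its entries have modulus at most $\sqrt{2/n}$. Every row and column of $F\Phi$ has at most two nonzero entries.

For a large constant $C_0$ to be chosen, set
$$\epsilon=L^{-C_0},\qquad s=\sqrt{\epsilon n},\qquad K=2^{-d-2}r(n/s)^{d-2},\qquad m=pn^d .$$
If the constant in the theorem is large compared with $C_0$, then
$$s\ge1,\qquad K\ge\max\{s^{d-2},\,n/\epsilon\},\qquad m\le\epsilon Ks^d . \tag{9}$$

Let $\zeta$ be uniform on $[-\sqrt3,\sqrt3]$. Let $w\in\mathbb R^n$ have independent coordinates, each distributed as $\sqrt{n/s}\,\zeta$ with probability $s/n$ and zero otherwise. Put $f=\Phi w$, so that $\mathbb Eff^T=I$.

A *mark* is an independent tuple $z=(\zeta,w^1,\dots,w^d)$. It defines
$$\mathcal G=f^1\otimes\dots\otimes f^d,\qquad\mathcal J_z=K^{-1/2}\zeta\,\mathcal G .$$
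Let $\lambda$ be $K$ times the law of a mark. Define $\mathcal X=\sum_z\mathcal J_z$, where $z$ runs over a Poisson process of intensity $\lambda$. Then $\mathbb E\mathcal G_x\mathcal G_y=\mathbf 1_{x=y}$ and $\mathbb E\mathcal X_x^2=1$.

#### A.5.2 Moment estimates

Write $Z\prec\Theta$ if $\|Z\|_{L^k}\le(Ck)^C\Theta$ for all $k\ge\log n$, with $C$ independent of $C_0$. Such bounds are preserved by products with a bounded number of factors and by maxima of $n^{O(1)}$ variables. We use Bernstein's inequality in the following form: a sum of independent centered variables, each bounded by $R$ and with total variance $V$, is $\prec\sqrt V+R$.

Put $h_i=f_i^2-1$, and let primes denote independent copies. We claim that
$$\|f\|_\infty\prec1,\qquad\tfrac1n\langle f,f'\rangle\prec s^{-1},\qquad\tfrac1n\langle\mathbf1,h\rangle\prec s^{-1/2},\qquad\tfrac1n\langle h,h'\rangle\prec s^{-1}. \tag{10}$$
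The first two follow from Bernstein's inequality, since $\langle f,f'\rangle=\langle w,w'\rangle$ and $\sqrt n\le n/s$.

For the others, fix $\beta\in\mathbb R^n$ and put $B=\Phi^T\operatorname{diag}(\beta)\Phi$. Then $\langle\beta,h\rangle=w^TBw-\operatorname{tr}B$. By Bernstein's inequality, the diagonal contribution is $\prec ns^{-1/2}\max_j|B_{jj}|$.

The off-diagonal part $B^\circ$ has norm at most $2\|\beta\|_\infty$. Decoupling (Vershynin, 2018, Theorem 6.1.1) gives $\|w^TB^\circ w\|_{L^k}\le4\|w^TB^\circ w'\|_{L^k}$. We have
$$\|B^\circ w'\|\prec\sqrt n\,\|\beta\|_\infty,\qquad\|B^\circ w'\|_\infty\prec\sqrt{n/s}\,\|\beta\|_\infty .$$
Applying Bernstein's inequality conditionally on $w'$ therefore yields
$$\langle\beta,h\rangle\prec\frac ns\|\beta\|_\infty+\frac n{\sqrt s}\max_j|\langle\beta,\phi_j^2\rangle|,$$
where $\phi_j^2$ is the entrywise square.

For $\beta=\mathbf1/n$ or $\beta=\phi_j^2$, the right side is $O(s^{-1/2})$. This proves the third estimate and shows that $\max_j|\langle h',\phi_j^2\rangle|\prec s^{-1/2}$. Conditioning on $h'$ and taking $\beta=h'$ proves the fourth.

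#### A.5.3 Proof of part (a)

The number of terms whose supports allow them to contribute to a given transformed slice is Poisson, with mean at most $K(2s/n)^{d-2}=r/16$. So no slice has more than $r/2$ such terms, except with probability at most $d^2n^{d-2}(e/8)^{r/2}$. On this event the rank bounds hold.

Condition on supports for which this event occurs. Each space $F^{-1}W$ lies in $\operatorname{col}(\Phi B)$, where $B$ has at most $r$ columns and independent continuous entries on a fixed pattern. Let $k$ be the generic rank of $B$. The pattern contains $k$ positions in distinct rows and columns. Setting these entries to one and the others to zero makes $\Phi_{[2r],:}B$ contain $k$ distinct columns of $\Phi_{[2r],:}$.

These columns involve at most $2r$ frequencies, so they are independent by (P). Hence $\Phi_{[2r],:}B$ and $B$ almost surely have the same rank. The windows $[2r]$ are thus admissible for any triangle, and Lemma 5 gives recovery.

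Finally, the $j$-th cumulant of $\mathcal X_x$ is $K^{1-j/2}\mathbb E(\zeta\mathcal G_x)^j$, and the first cumulant vanishes. A set of size $k$ has at most $k^k$ partitions, so $\|\mathcal X_x\|_{L^k}\le k\|\zeta\mathcal G_x\|_{L^k}$ for even $k$. Thus $\max_x|\mathcal X_x|\prec1$, and Markov's inequality gives the bound on the entries.

#### A.5.4 A duality lemma

Fix the observed set $\Omega$ and a real polynomial $Q$ of degree at most $L$ on $\mathbb R^\Omega$. Write $\mathbb EQ^2$ for $\mathbb EQ(\mathcal X_\Omega)^2$, and put $\bar Q(y)=\mathbb EQ(\mathcal X_\Omega+y)$.

For a power series $P$ in the variables $\theta=(\theta_x)_{x\in\Omega}$, define $\mathsf D(P)=P(\partial)\bar Q(0)$. This functional ignores terms of degree above $L$, and $\mathsf D(e^{\langle y,\theta\rangle})=\bar Q(y)$.

The Mecke formula and the Poisson Fock-space isometry (Last & Penrose, 2017, Chapters 4 and 18) give
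$$\mathbb E[\mathcal X_xQ]=\int(\mathcal J_z)_x\,\mathsf D(e^{\langle\mathcal J_z,\theta\rangle})\,d\lambda(z), \tag{11}$$
$$\mathbb EQ^2=\sum_{j\ge0}\frac{\|\tau_j\|^2_{L^2(\lambda^j)}}{j!},\qquad\tau_j(z_1,\dots,z_j)=\mathsf D\Big(\prod_{i\le j}(e^{\langle\mathcal J_{z_i},\theta\rangle}-1)\Big). \tag{12}$$

Introduce further variables $\vartheta_{a,i}$ for $a\in[d]$ and $i\in[n]$. For a polynomial $P(\theta,\vartheta)$, let $P^\flat$ be the result of substituting
$$\vartheta_{a,i}\mapsto\frac1{2\sqrt K}\sum_{x\in\Omega:\,x_a=i}\theta_x^2 .$$
Give polynomials in $(\theta,\vartheta)$ the Fock inner product: distinct monomials are orthogonal, and a monomial with exponent vector $\nu$ has squared norm $\nu!$.

**Lemma 7.** *If $P$ has degree at most $k$, then $|\mathsf D(P^\flat)|\le(CL^5)^k\|P\|\,(\mathbb EQ^2)^{1/2}$.*

*Proof.* For $l=1,2$, let $\chi_l$ be the polynomial of degree at most $L$ with $\mathbb E[\chi_l(\zeta)\zeta^j]=\mathbf1_{j=l}$ for $0\le j\le L$. It represents the functional that extracts the $l$-th coefficient. On $[-\sqrt3,\sqrt3]$, the Legendre expansion gives $\|R\|_\infty\le(L+1)\|R(\zeta)\|_{L^2}$ for $\deg R\le L$. Markov's derivative inequality gives $\|R'\|_\infty\le L^2\|R\|_\infty$. Hence $\|\chi_l(\zeta)\|_{L^2}\le2L^5$.

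With $B=\Phi^T\operatorname{diag}(\beta)\Phi$, define
$$\psi_\beta(w)=\sum_{i<j}B_{ij}w_iw_j+\sum_jB_{jj}\frac{w_j^2-1}{\operatorname{Var}(w_j^2)} .$$
This function is centered and linear in $\beta$, and $\mathbb E[\psi_\beta ff^T]=\operatorname{diag}(\beta)$. Since $\operatorname{Var}(w_j^2)\ge1$, it also satisfies $\mathbb E\psi_\beta^2\le\|\beta\|^2$.

Attach a function of the mark to each variable:
$$u_{\theta_x}=K^{-1/2}\chi_1(\zeta)\mathcal G_x,\qquad u_{\vartheta_{a,i}}=K^{-1/2}\chi_2(\zeta)\psi_{e_i}(w^a).$$
The $\mathcal G_x$ are orthonormal, and the $\psi$-terms of different modes are orthogonal. So the map $(c_y)\mapsto\sum_yc_yu_y$ from $\ell_2$ to $L^2(\lambda)$ has norm at most $M=4L^5$.

For every variable $y$, expanding the exponential gives
$$\int u_y(z)\,(e^{\langle\mathcal J_z,\theta\rangle}-1)\,d\lambda(z)=y^\flat+(\text{terms of degree above }L).$$
Consequently
$$\mathsf D\big((y_1\cdots y_j)^\flat\big)=\langle u_{y_1}\otimes\dots\otimes u_{y_j},\tau_j\rangle .$$
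The array of these numbers has Euclidean norm at most $M^j\|\tau_j\|$.

Write the degree-$j$ part of $P$ using a symmetric coefficient array $\pi_j$. Then $\|P\|^2=\sum_jj!\,\|\pi_j\|^2$, and $|\mathsf D(P^\flat)|\le M^k\sum_j\|\pi_j\|\|\tau_j\|$. Cauchy–Schwarz and (12) finish the proof. ∎

#### A.5.5 Proof of part (b)

Let $\mathrm{Corr}(x,\Omega)$ be the supremum of $\mathbb E[\mathcal X_xQ]$ over polynomials of degree at most $L$ with $\mathbb EQ^2\le1$. Given $\Omega$, every polynomial of degree at most $L$ estimates $\mathcal X_x$ with mean squared error at least $1-\mathrm{Corr}(x,\Omega)^2$. It suffices to show that $\mathbb E_{x,\Omega}\mathrm{Corr}^2\le1/L$ for uniform $x$.

For a mark, put $\beta^a_i=h^a_i+1/d$ and $V_x=\sum_a\beta^a_{x_a}$. Let $P_k$ be the coefficient of $t^k$ in
$$\exp\Big(\sum_{x\in\Omega}\Big(\frac{t\,\mathcal G_x\theta_x}{\sqrt K}-\frac{t^2V_x\theta_x^2}{2K}\Big)+\frac{t^2}{\sqrt K}\sum_{a,i}\beta^a_i\vartheta_{a,i}\Big).$$
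It has degree at most $k$. The substitution cancels the two terms in $t^2$, so $P_k^\flat=\langle\mathcal G,\theta\rangle^k/(k!K^{k/2})$. By (11), Lemma 7 and $\mathbb E\zeta=0$,
$$\mathrm{Corr}(x,\Omega)\le\sqrt K\sum_{k=1}^L(CL^5)^k\,\|\mathbb E[\mathcal G_xP_k]\| . \tag{13}$$

Define $\mathrm{He}_j$ by $e^{tu-t^2v/2}=\sum_j\mathrm{He}_j(u;v)t^j/j!$. Take two independent marks, and put $\rho=n^{-d}\langle\mathcal G,\mathcal G'\rangle$. The Fock inner product factors over variables. Averaging over $x$ and $\Omega$ therefore gives
$$\mathbb E_{x,\Omega}\|\mathbb E[\mathcal G_xP_k]\|^2=\mathbb E\big[\rho\,[y^k]\Psi(y)\big], \tag{14}$$
where $[y^k]$ extracts a coefficient and
$$\Psi(y)=e^{y^2\langle\beta,\beta'\rangle/K}\prod_{x\in[n]^d}\Big(1+p\sum_{j\ge1}\frac{y^j}{j!K^j}\mathrm{He}_j(\mathcal G_x;V_x)\,\mathrm{He}_j(\mathcal G'_x;V'_x)\Big).$$
Write $\log\Psi=\sum_{j\ge1}c_jy^j$ as a formal series.

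**Bound of $c_1$.** By (10), $\rho\prec s^{-d}$. So (9) gives $c_1=m\rho/K\prec\epsilon$.

**Bound of $c_2$.** We have
$$c_2=\frac{\langle\beta,\beta'\rangle}K+\frac p{2K^2}\sum_x(\mathcal G_x^2-V_x)(\mathcal G_x'^2-V_x')-\frac{p^2}{2K^2}\sum_x\mathcal G_x^2\mathcal G_x'^2 .$$
The first term is $\prec n/K\le\epsilon$. The last is $\prec m^2/(n^dK^2)\le\epsilon$. For the middle term, the choice of $V_x$ gives
$$\mathcal G_x^2-V_x=\sum_{I\subset[d],\,|I|\ge2}\ \prod_{a\in I}h^a_{x_a}.$$
By (10), the average over $x$ of the product of the terms for $I$ and $I'$ is $\prec s^{-(|I|+|I'|)/2}\le s^{-2}$. So the middle term is $\prec m/(K^2s^2)\le\epsilon$.

**Bound of $c_j$ for $j\ge3$.** We use $|\mathrm{He}_j(u;v)|\le j^{j/2}(|u|+\sqrt{|v|})^j$. It gives a variable $\Gamma_0\prec1$ such that the product of the two Hermite factors, divided by $j!$, has modulus at most $\Gamma_0^j$ for all $x$ and $j$. Expanding the logarithm yields $|c_j|\le m(2\Gamma_0/K)^j$. Since $d\ge4$, (9) gives $s^d\le K^2$. Hence
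$$m/K^j\le\epsilon K^{3-j}\le\epsilon^{j-2}\le\epsilon^{j/3}.$$

**Summation.** These bounds give a variable $\Gamma\ge1$, with $\Gamma\prec1$, such that $|\rho|\le\Gamma s^{-d}$ and $|c_j|\le(\Gamma\epsilon^{1/3})^j$ for all $j$. Since $[y^k]e^{y/(1-y)}\le2^k$,
$$|[y^k]\Psi|\le(2\Gamma\epsilon^{1/3})^k .$$

If $\rho\ne0$, then the supports of the two marks intersect in every mode. This has probability at most $(s^2/n)^d=\epsilon^d$. For $1\le k\le L$, Hölder's inequality therefore bounds $K$ times (14) by
$$Ks^{-d}\epsilon^{d-1}\,(2\epsilon^{1/3})^k\,\|\Gamma\|_{L^{d(k+1)}}^{k+1}\le(L^{C_1}\epsilon^{1/3})^k .$$
Here we used $Ks^{-d}\epsilon^{d-1}=2^{-d-2}r/n\le1$ and $L\ge\log n$.

Applying Minkowski's inequality to (13) gives
$$\big(\mathbb E_{x,\Omega}\mathrm{Corr}^2\big)^{1/2}\le\sum_{k\ge1}(L^{C_2}\epsilon^{1/6})^k .$$
The constants $C_1,C_2$ do not depend on $C_0$. Choosing $C_0$ large makes the sum at most $L^{-1/2}$, which proves part (b). ∎
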